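# The Complexity of Estimating Information about Epidemic Prevalence in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishra et al. (2026) score a set of $k$ tested nodes by the mutual information between the test results and the outbreak size, under the independent cascade (IC) model. They compute this score exactly for one-hop spread. On general networks they estimate it by simulation, with a sample bound exponential in $k$. We study how far this can be improved.

With $n$ nodes of unit weight, the constant answer $\frac12\log n$ has error at most $\frac12\log n$. We show that no polynomial-time algorithm achieves error $(\frac12-\epsilon)\log n$ unless $\mathbf{SZK_L}\subseteq\mathbf{BPP}$, which would make graph isomorphism and quadratic residuosity easy. This holds on undirected networks with one seed, four hops and any fixed transmission probability in $(0,1)$. The assumption is also necessary: if $\mathbf{SZK_L}\subseteq\mathbf{BPP}$, then inverse-polynomial error is achievable on all networks.

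Under the learning with errors assumption, the same lower bound holds for two hops with unequal edge probabilities. Finally, assuming exponentially strong local pseudorandom generators, every estimator that sees only simulated test results and outbreak sizes needs time $2^{\Omega(k)}$ to reach a small constant error.

## 1 Introduction

A surveillance program can test only a few individuals (nodes of a contact network), so it needs a way to judge a proposed set of tests. Mishra et al. (2026) suggest the criterion $\mathcal M(A)=I(X_A;Z)$, where $X_A$ lists the states of the tested nodes and $Z$ is the outbreak size. They call the problem of maximizing it under a budget TestPrev, and give an NP-hardness result for that problem.

Before one can search for a good set, one has to evaluate a given set. Their algorithm GreedyMI does so with a plug-in estimator, which uses $O(n2^k/\delta^2)$ simulated cascades for error $\delta$, where $k=|A|$. They describe evaluation as challenging and ask for faster methods, but give no lower bound for it.

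There are reasons to hope for a fast method. Detection probability and expected outbreak size can both be estimated additively from polynomially many simulations. A cascade distribution has only $O(n^2)$ parameters, however large $k$ is. Cascades are also very restricted as computations: a node state is a noisy OR of other states, and no two states are negatively correlated. We show that this structure does not help in the worst case.

**Our contributions.**

1. We show that it is $\mathbf{SZK_L}$-hard to tell whether a given set has $\mathcal M(A)\ge(1-\epsilon)\log n$ or $\mathcal M(A)\le\epsilon\log n$ (Theorem 1). Since $0\le\mathcal M(A)\le\log n$, this gap is essentially the largest possible. The disease model is one used in the experiments of Mishra et al.: an undirected network, a known seed, a common fixed probability $\lambda$ and four hops.
2. We prove the converse. Additive estimation on arbitrary IC instances reduces, in randomized polynomial time, to a problem in $\mathbf{SZK_L}$ (Theorem 2). This determines the complexity of estimation up to randomized reductions. In particular, it is not NP-hard unless the polynomial hierarchy collapses.
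3. Under the learning with errors (LWE) assumption, we obtain the same gap for two hops, with unequal edge probabilities (Theorem 3). Under that assumption, the exact one-hop algorithm has no two-hop analogue, even an approximate one.
4. Assuming exponentially strong local pseudorandom generators, we show that estimating $\mathcal M(A)$ to a small constant error from samples of $(X_A,Z)$ takes time $2^{\Omega(k)}$, even when $n$ is polynomial in $k$ (Theorem 4). This matches the plug-in estimator up to the constant in the exponent.

Proofs that are sketched or omitted in the main text appear in full in the technical supplement.

## 2 Problem Definition

**Disease model.** We use the live-arc description of the IC model (Kempe, Kleinberg, and Tardos 2003) on a network $G=(V,E)$ with $n$ nodes. Each arc $e$ is live independently with probability $\lambda_e$, and an undirected edge counts as two arcs. In $IC(\boldsymbol\lambda,d)$, node $v$ is infected, written $X_v=1$, if a live path of at most $d$ arcs leads to it from a seed. We write $IC(\lambda,d)$ when all probabilities equal $\lambda$.

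The prevalence is $Z=\sum_v w_vX_v$. Probabilities are rational, weights are non-negative integers, and the seeds are part of the input. An instance is *plain* if it is undirected, has one seed and has unit weights.

Logarithms are in base 2, $h$ is the binary entropy function, and $|y|$ is the number of ones in $y$. Distance between distributions means total variation distance.

**The EvalPrev problem.** Given an instance, a set $A\subseteq V$ and $\delta>0$, output a number within $\delta$ of $\mathcal M(A)=I(X_A;Z)$, with probability at least $2/3$.

On plain instances $1\le Z\le n$, so $0\le\mathcal M(A)\le\log n$. The promise problem GapPrev$_\epsilon$ asks, for a plain instance and a set with $|A|\le n^\epsilon$, whether $\mathcal M(A)\ge(1-\epsilon)\log n$ or $\mathcal M(A)\le\epsilon\log n$.

**Polynomial entropy difference (PED).** For a map $p$ on binary strings, let $H(p)$ be the entropy of its output on a uniform input. In PED we are given polynomial maps $p_1,p_2$ of degree at most 3 over $\mathbb F_2$, with $|H(p_1)-H(p_2)|\ge1$. We must decide which entropy is larger.

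Dvir et al. (2011) prove that PED is complete for $\mathbf{SZK_L}$, the class of problems having statistical zero-knowledge proofs with a logspace verifier and simulator. This class contains graph isomorphism, quadratic residuosity and decisional Diffie–Hellman. All classes here are classes of promise problems.

**Cryptographic assumptions.** The following are used only in Theorems 3 and 4, respectively.

- *LWE* (Regev 2009). Let $q$ be the least prime above $\kappa^{15}$, and let $M\in\mathbb Z_q^{2\kappa\times\kappa}$ and $x\in\mathbb Z_q^\kappa$ be uniform. Let $e$ have independent rounded Gaussian entries of standard deviation $\sqrt\kappa$. Given $M$, no randomized polynomial-time algorithm distinguishes $Mx+e$ from a uniform vector with constant advantage.
- *Exponential local PRG.* There are constants $c>0$ and $r_0$ such that, for all large $\kappa$, there is a map $\mathrm{Gen}:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ with two properties. Each output bit reads at most $r_0$ input bits. No circuit of size $2^{c\kappa}$ distinguishes the output on a uniform input from a uniform string with advantage above $2^{-c\kappa}$. Applebaum (2017) obtains such linear-stretch generators from exponentially hard, almost regular, local one-way functions.

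**Standard facts.** We use the following throughout.

- **(F1)** Suppose $Q$ takes at most $m$ values and can be guessed from $Q'$ with error probability at most $\tau\le\frac12$. Then $I(Q;X)\le I(Q';X)+h(\tau)+\tau\log m$, by Fano's inequality.
- **(F2)** For fixed $\lambda\in(0,1)$, shifting $\mathrm{Bin}(D,\lambda)$ by an integer $w$ moves it by distance $O(|w|/\sqrt D)$. Indeed, it is unimodal with largest atom $O(1/\sqrt D)$.
- **(F3)** If $b$ is a bit and the two conditional laws of $X$ are at distance $\Delta$, then $I(X;b)\le\Delta$. Indeed, with probability $1-\Delta$ one can draw $X$ without looking at $b$.
- **(F4)** The sum of $g$ i.i.d. bits has information at most $\log(g+1)/g$ about any one of them. This follows from symmetry and the superadditivity of information about independent variables.

The next lemma lets us replace the prevalence by a simpler target.

**Lemma 1.** Fix $\lambda\in(0,1)$, and let $n_0\to\infty$ with $n\le n_0^{O(1)}$. Let $Z,\Phi\in\{0,\dots,n\}$ and $W\in\{0,\dots,n_0\}$. Let $\Xi\sim\mathrm{Bin}(n_0^4,\lambda)$ be independent of $(X,W,\Phi)$. Suppose that, with probability $1-O(1/n_0)$,
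$$Z=W+\Xi+2n_0^4\,\Phi. \tag{1}$$
Then $I(X;Z)=I(X;\Phi)+o(1)$.

## 3 Related Work

The closest work is Mishra et al. (2026), discussed above. Exact computation is #P-hard for the value of information in graphical models (Krause and Guestrin 2009) and for expected cascade size (Chen, Wang, and Wang 2010). Such results do not exclude additive estimates. Approximate Bayesian inference (Dagum and Luby 1993) and cascade reconstruction from pooled tests (Mishra, Adiga, and Vullikanti 2026) are NP-hard. Those results concern worst-case observations, whereas $\mathcal M$ averages over observations.

For distributions sampled by circuits, comparing entropies is $\mathbf{SZK}$-complete (Goldreich and Vadhan 1999), and Dvir et al. (2011) treat low-degree maps. Bhattacharyya et al. (2021) prove $\mathbf{SZK}$-hardness of evaluating marginals of general Bayesian networks, which can contain arbitrary gates. Sample lower bounds for entropy estimation (Valiant and Valiant 2011) use unrestricted distributions, which need not arise from small networks.

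Several of our tools are borrowed.

- Simulating negation on inputs of known Hamming weight is due to Berkowitz (1982). Goldreich and Izsak (2012) use it to build monotone one-way functions.
- Fair bits from unequal pairs are due to von Neumann (1951), and telescoping masks to Kilian (1988).
- Lemma 5 is the standard hashing reduction from entropy difference to statistical difference (Vadhan 1999).
- Theorem 2 combines isolation (Wigderson 1994) with randomized encodings (Ishai and Kushilevitz 2002; Applebaum, Ishai, and Kushilevitz 2006). Allender et al. (2023) use related arguments for space-bounded zero knowledge.
- Theorem 3 uses the noise-flooding idea of Goldreich and Goldwasser (2000), and Theorem 4 uses the commitment scheme of Naor (1991).

Our main new step is to embed any constant-degree polynomial map in a homogeneous cascade, so that the tests reveal its output and almost nothing else about a chosen input bit.

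## 4 Analytical Results

**Complexity of EvalPrev.**

**Theorem 1.** For every fixed rational $\lambda\in(0,1)$ and every $\epsilon\in(0,\frac12)$, PED has a deterministic polynomial-time many-one reduction to GapPrev$_\epsilon$ under $IC(\lambda,4)$.

**Theorem 2.** A randomized algorithm with an oracle for PED solves EvalPrev in time polynomial in the input length and $1/\delta$. This holds for all directed or undirected networks, edge probabilities, weights, seed sets and $d\le\infty$.

**Corollary.** For any such $\lambda$ and $\epsilon$, the following are equivalent:

- (a) EvalPrev can be solved in polynomial time with error $(\frac12-\epsilon)\log n$ on plain $IC(\lambda,4)$ instances.
- (b) $\mathbf{SZK_L}\subseteq\mathbf{BPP}$.
- (c) EvalPrev can be solved on all instances in time polynomial in the input length and $1/\delta$.

Moreover, EvalPrev with inverse-polynomial error is not NP-hard under randomized Turing reductions, unless the polynomial hierarchy collapses.

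*Proof.* An algorithm as in (a) decides GapPrev$_{\epsilon/2}$, so (a) implies (b) by Theorem 1. Theorem 2 shows that (b) implies (c), and (c) implies (a) trivially.

For the last claim, $\mathbf{BPP}^{\mathbf{SZK}}\subseteq\mathbf{AM}\cap\mathbf{coAM}$ (Mahmoody and Xiao 2010). NP-hardness would therefore give $\mathbf{NP}\subseteq\mathbf{coAM}$, which collapses the hierarchy (Boppana, Håstad, and Zachos 1987). ∎

**One hop vs. two hops.** On plain one-hop instances, $\mathcal M(A)$ is computable in polynomial time for arbitrary edge probabilities (Mishra et al. 2026, Lemma 2).

**Theorem 3.** Assume LWE. For every $\epsilon\in(0,\frac12)$, no randomized polynomial-time algorithm decides GapPrev$_\epsilon$ under $IC(\boldsymbol\lambda,2)$, where the edge probabilities are part of the input.

**Sampling-based estimators.** The plug-in estimator looks only at independent samples of $(X_A,Z)$. The next result covers every estimator of this kind.

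**Theorem 4.** Assume an exponential local PRG, and fix $\lambda\in(0,1)$ and $\epsilon>0$. There is $c'>0$ such that, for infinitely many $k$, there are two plain $IC(\lambda,4)$ instances on the same $n=k^{O(1)}$ nodes, and a set $A$ of size $k$, with the following properties.

- (a) $\mathcal M(A)\ge h(\lambda)-\epsilon$ in the first instance, and $\mathcal M(A)\le\epsilon$ in the second.
- (b) No circuit of size $2^{c'k}$, given independent samples of $(X_A,Z)$, distinguishes the instances with advantage above $2^{-c'k}$.

Under this assumption, such estimators therefore need time $2^{\Omega(k)}$ for any fixed error below $h(\lambda)/2$.

## 5 Our Approach

**Overview.** We divide neighbors of the seed into small groups and allow the tests to reveal how many nodes of each group are infected. Once these counts are known, a sum of ORs can disclose any Boolean function of a few groups, and nothing more. The counts leave enough hidden randomness to mask a long computation. We use that computation to reveal or conceal the states of a few *hub* nodes, which control almost all of the prevalence.

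### 5.1 Revealing a Boolean Function

A *design* consists of a set $U$ partitioned into *groups*, together with a list of *readouts*. Readout $i$ is a function $F_i:\{0,1\}^{S_i}\to\{0,1\}$ with $F_i(\mathbf 0)=0$. Here $S_i$ is a nonempty union of groups, and $|S_i|\le s$ for a constant $s$.

Let $Y\in\{0,1\}^U$ have independent Bernoulli($\lambda$) entries. Let $T$ list the number of ones in each group, and put $F=(F_i(Y))_i$. Write $\mathrm{OR}_J(y)=\max_{u\in J}y_u$.

**Lemma 2.** For each readout $i$ there are integers $0\le m_{i,J}\le2^{s+1}$, indexed by nonempty $J\subseteq S_i$, such that
$$N_i(y):=\sum_J m_{i,J}\,\mathrm{OR}_J(y)=F_i(y)+2^s\left(2^{|S_i|}-2^{|S_i|-|y_{S_i}|}\right). \tag{2}$$

*Proof.* Möbius inversion gives $F_i(y)=\sum_{J\subseteq S_i}c_J\prod_{u\in J}(1-y_u)$, with integers $|c_J|\le2^s$. For nonempty $J$, the product equals $1-\mathrm{OR}_J(y)$. Also $\sum_Jc_J=F_i(\mathbf 0)=0$. Hence $F_i=-\sum_{J\ne\emptyset}c_J\mathrm{OR}_J$.

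Take $m_{i,J}=2^s-c_J$. Exactly $2^{|S_i|}-2^{|S_i|-|y_{S_i}|}$ sets $J$ have $\mathrm{OR}_J(y)=1$, which gives (2). ∎

Thus $N_i(Y)$ is determined by $T$ and $F_i(Y)$, and its parity is $F_i(Y)$.

### 5.2 Four-Hop Networks

Take a design, integers $L,R,n_0$, and an integer *mass* $a_u\ge0$ for each $u\in U$. We build an undirected network in layers.

- **Layer 0** is the seed.
- **Layer 1** consists of $U$ and $n_0^4$ *noise leaves*, all adjacent to the seed.
- **Layer 2** has $L$ *relays* for each $u\in U$, adjacent to $u$.
- **Layer 3** consists of *gates*. A gate of type $J\subseteq U$ is adjacent to all relays of all $u\in J$. Readout $i$ has $m_{i,J}$ gates of each type $J$. There are also $L$ *flood gates* of type $U$, and $2n_0^4a_u$ *crowd gates* of type $\{u\}$ for each $u$.
- **Layer 4** is the test set $A$. It has $R$ nodes for each readout, each adjacent to all gates of that readout.

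The *core* consists of all nodes other than noise leaves and crowd gates. We require that it has at most $n_0$ nodes. Let $Y_u$ indicate that the arc from the seed to $u$ is live, and put $\Phi=\sum_ua_uY_u$.

**Lemma 3.** Let $L\to\infty$ with $|U|\ge L$ and $n\le L^{O(1)}$. Under $IC(\lambda,4)$ there is a random vector $X^*\in\{0,1\}^A$ with the following properties.

- (a) Given $Y$, its entries are independent, and each entry for readout $i$ is 0 with probability $(1-\lambda)^{N_i(Y)}$. In particular, its law given $Y$ depends only on $(T,F)$.
- (b) Each $F_i(Y)$ can be guessed from $X^*$ with error probability at most $2e^{-\beta R}$, where $\beta=\beta(\lambda,s)>0$.
- (c) With probability $1-2^{-\Omega(L)}$, we have $X_A=X^*$ and (1) holds. Here $\Xi$ counts the infected noise leaves, and
$$W=1+|Y|+L|U|+L+\sum_iN_i(Y)+|X^*|.$$
- (d) $\mathcal M(A)=I(X^*;\Phi)+o(1)$.

**Proof sketch.** The relays make each gate an almost exact OR, and the hop limit prevents backward infection from affecting the gates. The flood gates infect all relays at the last step, so the number of infected relays reveals nothing.

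### 5.3 Revealing a Polynomial Map

**Lemma 4.** Fix $g\ge2$. Let $P(b,x)$ be a polynomial map of degree at most 4 over $\mathbb F_2$, of size $\ell^{O(1)}$, where $b$ is a single variable. In time $\ell^{O(1)}$ one can build a design with $s=g+12$ and $|U|\ge\ell$, together with a *hub* $u$ in a group of size $g$, such that the following holds for $b=Y_u$.

There are a vector $x=x(Y)$ and a set $\mathcal E$ with $\Pr[T\in\mathcal E]=1-2^{-\Omega(\ell)}$ for which:

- (a) Given $T=t\in\mathcal E$, the vector $x$ is uniform and independent of $b$.
- (b) A fixed function of $F$ equals $P(b,x)$ whenever $T\in\mathcal E$.
- (c) Given $T=t\in\mathcal E$ and $P(b,x)$, the vector $F$ is independent of $b$.

**Proof sketch.** A group of two nodes with count one hides a fair bit. We build $x$ from such bits and expand each coordinate of $P$ into terms that involve few groups. Each term is revealed under masks that cancel only in the full sum. Every mask is stored in many pairs, so that some pair hides it.

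To prove Theorem 1, we choose $P$ so that its output nearly determines $b$ when $H(p_1)>H(p_2)$, and is nearly independent of $b$ otherwise. We then take $O(\log\ell)$ copies of the design, with geometrically increasing masses on their hubs.

## 6 Conclusions

Up to randomized polynomial-time reductions, estimating the prevalence information of a given test set is equivalent to comparing the entropies of cubic maps. Either inverse-polynomial error is achievable on every network, or no efficient estimator improves by a constant factor on the answer $\frac12\log n$.

These are worst-case results, and our networks have nodes of large degree. They do not contradict the fast convergence that Mishra et al. observe on their data. Our exponential bound applies only to estimators that work from samples of $(X_A,Z)$. We leave open a $2^{\Omega(k)}$ bound for algorithms that read the network, and the complexity of two or three hops with a common fixed probability.

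---

# Technical Supplement

## Additional details for Section 2

**Proof of Lemma 1.** We have $W+\Xi<2n_0^4$, so (1) implies $\Phi=\lfloor Z/(2n_0^4)\rfloor$. Since $(\log n)/n_0\to0$, (F1) gives $I(X;\Phi)\le I(X;Z)+o(1)$.

For the other direction, condition on $(X,W,\Phi)$. By (F2), we can couple $W+\Xi$ with a variable $\Xi'\sim\mathrm{Bin}(n_0^4,\lambda)$ so that they differ with probability $O(1/n_0)$. The conditional law of $\Xi'$ is always the same, so $\Xi'$ is independent of $(X,\Phi)$. Moreover, $Z=\Xi'+2n_0^4\Phi$ with probability $1-O(1/n_0)$. By (F1),
$$I(X;Z)\le I(X;\Xi',\Phi)+o(1)=I(X;\Phi)+o(1).\qquad∎$$

## Additional details for Section 4

**Lemma 5.** From a PED instance of size at most $\ell$, one can compute in time $\ell^{O(1)}$ a polynomial map $P(b,x)$ of degree at most 4 with the following property. For uniform $x$, the distance $\Delta$ between $P(0,x)$ and $P(1,x)$ is $1-o(1)$ if $H(p_1)>H(p_2)$, and $o(1)$ otherwise.

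*Proof.* Let $p_1$ have $m$ inputs. Put $\nu=\ell^3$, and let $\bar p_i$ apply $p_i$ to $\nu$ separate inputs. Take $x=(z_1,z_2,K,w)$, where $z_i$ is an input of $\bar p_i$, $K$ is a matrix with $\nu m$ rows, and $w\in\mathbb F_2^{\nu m}$. With $Q=(z_1,\bar p_2(z_2))$, define
$$P(b,x)=\big(\bar p_1(z_1),\;K,\;KQ+bw\big).$$
This map has degree at most 4. For $b=1$, its last component is uniform and independent of the others.

Let $2^{-\iota}$ be the conditional probability of the observed value of $Q$ given $\bar p_1(z_1)$. Then $\iota$ is a sum of $\nu$ i.i.d. terms in $[0,2\ell]$, each with mean $m-H(p_1)+H(p_2)$. By Chebyshev's inequality, $\iota$ is within $\nu/2$ of its mean except with probability $4/\ell$.

Suppose $H(p_1)\ge H(p_2)+1$. Then $\iota\le\nu m-\nu/2$ with probability $1-o(1)$. For each value of $\bar p_1(z_1)$, at most $2^{\nu m-\nu/2}$ values of $Q$ satisfy this inequality. Their images under $K$ occupy at most a $2^{-\nu/2}$ fraction of $\mathbb F_2^{\nu m}$. Hence $\Delta=1-o(1)$.

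Suppose $H(p_2)\ge H(p_1)+1$. After discarding total probability $4/\ell$, all conditional probabilities of $Q$ are at most $2^{-\nu m-\nu/2}$. Multiplication by a uniform matrix is a universal hash function. The leftover hash lemma, applied for each value of $\bar p_1(z_1)$, gives $\Delta=O(1/\ell+2^{-\nu/4})$. ∎

**Proof of Theorem 1.** Choose a constant $r$, and then a constant $g\ge2$, such that
$$h\!\left(\frac{1-(1-2\lambda)^r}{2}\right)\ge1-\frac\epsilon3,\qquad \frac{r\log(g+1)}{g}\le\frac\epsilon2.$$
Let $\ell$ bound the size of the PED instance. We may assume that $\ell$ exceeds any given constant. Apply Lemma 5 and then Lemma 4.

*Construction.* Put $n_0=\ell^C$ and $B=\lceil(15/\epsilon)\log n_0\rceil$. Take $rB$ disjoint copies of the design. For each $j=0,\dots,B-1$, give mass $2^j$ to the hubs of $r$ of the copies, using each copy once. All other masses are zero. Build the network of Section 5.2 with $L=R=\ell$.

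Since $B=O(\log\ell)$, the core has at most $n_0$ nodes when $C$ is a large enough constant. Also $2^B\le n\le n_0^52^B$. Hence $n=\ell^{O(1)}$, $|A|\le n_0\le n^\epsilon$, and
$$B\le\log n\le(1+\epsilon/3)B. \tag{3}$$
By Lemma 3(d), it suffices to bound $I(X^*;\Phi)$.

*Case $H(p_1)>H(p_2)$.* Fix a copy. By Lemma 3(b) and a union bound, all its readouts can be recovered from $X^*$ with probability $1-o(1)$. By Lemma 4(a,b) and Lemma 5, so can the state of its hub. Applying Fano's inequality to each hub gives $H(\Phi\mid X^*)\le rB\cdot o(1)=o(B)$.

Write $\Phi=\sum_{j<B}2^j\xi_j$, with independent $\xi_j\sim\mathrm{Bin}(r,\lambda)$. Given $\xi_0,\dots,\xi_{j-1}$, the binary digits of $\Phi$ below position $j$ are fixed, and digit $j$ equals $\xi_j$ plus a constant modulo 2. The chain rule gives
$$H(\Phi)\ge B\cdot H(\xi_0\bmod2)\ge(1-\epsilon/3)B.$$
By (3), $\mathcal M(A)\ge(1-\epsilon)\log n$.

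*Case $H(p_2)>H(p_1)$.* Consider one copy, with counts $T$, readouts $F$ and hub state $b$. By (F4), $I(T;b)\le\log(g+1)/g$. For $t\in\mathcal E$, Lemma 4(a,c) and (F3) give $I(F;b\mid T=t)\le\Delta$. Hence
$$I(T,F;b)\le\frac{\log(g+1)}g+\Delta+\Pr[T\notin\mathcal E]=\frac{\log(g+1)}g+o(1).$$

The copies are independent, and $\Phi$ is a function of the hub states. By Lemma 3(a) and data processing, $I(X^*;\Phi)$ is at most the sum of these $rB$ terms. Therefore $\mathcal M(A)\le(\epsilon/2+o(1))B\le\epsilon\log n$. ∎

**Proof of Theorem 2.** We may assume $\delta\le1$. Since $\mathcal M(A)=H(X_A)+H(Z)-H(X_A,Z)$, it suffices to estimate each of these entropies within $\delta/3$, with failure probability at most $1/9$.

*Step 1: a logspace description.* Round the arc probabilities to $j$ binary digits. This moves the law of the cascade by distance at most $\tau=2|E|2^{-j}$, and hence moves each entropy by at most $h(\tau)+\tau n$. Choose $j$ to make this at most $\delta/6$. The variable of interest is now $f(\omega)$, for a uniform binary string $\omega$ of polynomial length.

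Each $X_v$ is a bounded-length reachability predicate, and $Z$ is a weighted sum of these predicates. So each bit of $f$ is computable from the instance and $\omega$ in $\mathbf L^{\mathbf{NL}}$. This class equals $\mathbf{NL}$ by the Immerman–Szelepcsényi theorem. The configuration graph gives, in polynomial time, an acyclic nondeterministic branching program in $\omega$ for each bit.

*Step 2: isolation (Wigderson 1994).* If the program has $m$ arcs, give them independent uniform weights in $\{1,\dots,2m\}$. For each accepted $\omega$, the isolation lemma says that the lightest accepting path is unique with probability at least $1/2$.

Let $\omega$ have length $m'$, and draw $m'+j'$ independent weightings. For each weighting and each possible total weight, a mod-2 branching program of polynomial size computes the parity of the number of accepting paths of that weight. Except with probability $2^{-j'}$, the OR of these parities is the desired bit for all $\omega$ simultaneously.

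Mod-2 branching programs are closed under complement and AND with additive growth in size, so this OR also has such a program. Choose $j'$ so that all bits of $f$ are correct with probability at least $8/9$.

*Step 3: reducing the degree.* We use the perfect randomized encoding of Ishai and Kushilevitz (2002); see also Applebaum, Ishai, and Kushilevitz (2006). From mod-2 branching programs for the bits of $f$, it constructs in polynomial time a map $\hat f(\omega,\rho)$ of degree at most 3 with these properties:

- Each map $\hat f(\omega,\cdot)$ is injective.
- The images for $\omega$ and $\omega'$ coincide if $f(\omega)=f(\omega')$, and are disjoint otherwise.

It follows that $H(\hat f)$ equals $H(f)$ plus the length of $\rho$.

*Step 4: using the oracle.* Let $p$ consist of $\nu=\lceil12/\delta\rceil$ independent copies of $\hat f$. For each $i$ from 1 to the input length of $p$, compare $p$ with the identity map on $i$ bits. Whatever the oracle does outside its promise, the number of answers favoring $p$ is within 2 of $\nu H(\hat f)$. This gives $H(f)$ within $\delta/6$. ∎

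**Proof of Theorem 3.** Let $(M,v)$ be an LWE challenge. Compute from $M$ a matrix $\Gamma\in\mathbb Z_q^{\kappa\times2\kappa}$ of rank $\kappa$ with $\Gamma M=0$, and put $u=\Gamma v$. Regard the entries of $\Gamma$ and $u$ as integers in $[0,q)$.

*One copy.* Join the seed, by edges of probability $1/2$, to a hub and to $3\kappa$ blocks of $D=\kappa^7$ nodes each. Let $b$ be the state of the hub. Let $y\in\mathbb Z^{2\kappa}$ and $y'\in\mathbb Z^\kappa$ list the numbers of infected nodes in the blocks. Define the integer vector
$$\sigma=\Gamma y+qy'+bu.$$

Each coordinate has the form $\sigma_i=\sum_a c_{ia}X_a$, where $a$ ranges over these neighbors of the seed and the $c_{ia}$ are non-negative integers. Put $\Lambda=\max_i\sum_ac_{ia}=\kappa^{O(1)}$ and $\theta=1-1/(2\Lambda)$. For each $i$, add $\kappa\Lambda^2$ test nodes, each joined to every $a$ by an edge of probability $1-\theta^{c_{ia}}$. These probabilities have polynomial bit length.

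Within two hops, the neighbors of the seed can only be infected directly. Given their states, the tests are independent, and a test for coordinate $i$ is negative with probability $\theta^{\sigma_i}$. So the law of the tests depends only on $\sigma$.

The numbers $\theta^0,\dots,\theta^\Lambda$ are at least $1/(4\Lambda)$ apart. By Hoeffding's inequality, the tests determine $\sigma$ except with probability $2\kappa e^{-\kappa/32}$.

*The network.* Put $n_0=\kappa^C$, and take $B=\lceil(15/\epsilon)\log n_0\rceil$ copies that share the seed. For a large constant $C$, they have at most $n_0$ nodes in total. Let $A$ be the set of all test nodes.

For $0\le j<B$, attach $2n_0^42^j$ leaves to hub $j$ by edges of probability 1. Attach $n_0^4$ leaves to the seed by edges of probability $1/2$. Then (3) holds and $|A|\le n^\epsilon$. Equation (1) holds with $\Phi=\sum_j2^jb_j$, where $b_j$ is the state of hub $j$. By Lemma 1, $\mathcal M(A)=I(X_A;\Phi)+o(1)$.

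*Case 1: $v$ is uniform.* Then $u$ is uniform given $\Gamma$. If some value of $\sigma$ were possible for both $b=0$ and $b=1$, we would have $u\equiv\Gamma z\pmod q$ for an integer vector $z\in[-D,D]^{2\kappa}$. This has probability at most $((2D+1)^2/q)^\kappa=o(1)$ over the challenge. Otherwise $\sigma$ determines $b$, and Fano's inequality gives $\mathcal M(A)\ge B-o(B)\ge(1-\epsilon)\log n$.

*Case 2: $v=Mx+e$.* With probability $1-o(1)$ we have $\|e\|_\infty\le\kappa$. Then $u=\Gamma e+qz$ over the integers, with $\|z\|_\infty\le2\kappa^2+1$. Hence
$$\sigma=\Gamma(y+be)+q(y'+bz).$$
By (F2), the laws of $\sigma$ for $b=0$ and $b=1$ are at distance $O((\|e\|_1+\|z\|_1)/\sqrt D)=O(\kappa^{-1/2})$. By (F3) and the independence of the copies, $\mathcal M(A)\le O(B\kappa^{-1/2})+o(1)=o(1)$.

An algorithm for GapPrev$_\epsilon$ would distinguish the two cases with advantage $1/3-o(1)$, contradicting LWE. ∎

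**Proof of Theorem 4.** Choose the following constants in order:

1. $g\ge2$ with $(\log g)/(g-1)\le\epsilon/2$;
2. $0<\gamma<1/160$ with $h(80\gamma)\le\epsilon/2$;
3. $L_0$ with $r_0(1-2\lambda(1-\lambda))^{L_0}\le\gamma$;
4. $s=g+2r_0L_0$, and $R$ with $2e^{-\beta(\lambda,s)R}\le\gamma$.

A Hamming ball of radius $0.15\kappa$ in $\{0,1\}^{3\kappa}$ has at most $2^{3\kappa h(0.05)}<2^{0.86\kappa}$ points. There are at most $2^{2\kappa}$ strings of the form $\mathrm{Gen}(x)\oplus\mathrm{Gen}(x')$. So there is a string $w$ such that the image of Gen and its translate by $w$ are at Hamming distance more than $0.15\kappa$.

*Construction.* The design has one group of size $g$. Its count is $T_0$, and its first two nodes have states $b$ and $b'$. Each input bit $j$ of Gen has $L_0$ groups of size two. Call $j$ *hidden* if at least one of these pairs has count one.

If $j$ is hidden, let $x_j$ be the XOR of the states of the first nodes of its pairs. Otherwise let $x_j$ be an auxiliary fair coin. Given its count, a pair with count one is equally likely to be $01$ or $10$. Hence $x$ is uniform and independent of $(T,b,b')$.

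Let $\chi_i(T)$ indicate that all input bits read by $\mathrm{Gen}_i$ are hidden. The $3\kappa$ readouts are
$$F_i=\chi_i(T)\cdot\big(\mathrm{Gen}_i(x)\oplus bw_i\big).$$
Each is a function of a union of groups with at most $s$ nodes, and does not depend on the auxiliary coins. Each vanishes at $\mathbf 0$, because every output of a pseudorandom generator reads some input.

Build the network with $L=\kappa$ and with $n_0$ equal to the size of the core. In the first instance, give mass 1 to the node with state $b$. In the second, give mass 1 to the node with state $b'$. All other masses are zero. Then $k=3\kappa R$ and $n=\kappa^{O(1)}$.

*Part (a).* Guess the readouts using Lemma 3(b). Each guess differs from the corresponding bit of $\mathrm{Gen}(x)\oplus bw$ with probability at most $2\gamma$. By Markov's inequality, fewer than $0.075\kappa$ guesses differ, except with probability $80\gamma$.

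When fewer than $0.075\kappa$ differ, we recover $b$ by checking whether the guessed string is nearer to the image of Gen or to its translate. By Lemma 3(d) and Fano's inequality, the first instance has $\mathcal M(A)\ge h(\lambda)-h(80\gamma)-o(1)$.

The vector $X^*$ depends on the group of size $g$ only through $(T_0,b)$. By (F4), the second instance has
$$\mathcal M(A)\le I(T_0,b;b')+o(1)=I(T_0-b;b')+o(1)\le\frac{\log g}{g-1}+o(1).$$

*Part (b).* For $v\in\{0,1\}^{3\kappa}$ and a bit $\phi$, define a procedure $\mathrm{Sim}(v,T,\phi)$. It sets $F_i=\chi_i(T)v_i$ and computes $N_i$ from the right side of (2). It then draws $X^*$ and $\Xi$, computes $W$ as in Lemma 3, and outputs $(X^*,\,W+\Xi+2n_0^4\phi)$.

By Lemma 3(a,c), samples from the two instances are within distance $2^{-\Omega(\kappa)}$ of
$$\mathrm{Sim}(\mathrm{Gen}(x)\oplus bw,\,T,\,b)\quad\text{and}\quad\mathrm{Sim}(\mathrm{Gen}(x)\oplus bw,\,T,\,b'),$$
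respectively. If $\mathrm{Gen}(x)$ is replaced by a uniform string, the first argument becomes uniform and independent of $(T,b,b')$. The two laws then coincide, because $(T,b)$ and $(T,b')$ have the same distribution.

A circuit of size $S$ reads at most $S$ samples. Make the replacement in one sample at a time. By averaging, we may fix the other samples, the values $(T,b,b')$ and the coins of Sim without reducing the advantage of that step. The result is a circuit of size $S+\kappa^{O(1)}$ that distinguishes $\mathrm{Gen}(x)$ from a uniform string.

For $S\le2^{c\kappa/2}$, the total advantage is therefore at most $2S(2^{-c\kappa}+2^{-\Omega(\kappa)})$. Since $k=3\kappa R$, part (b) follows for small enough $c'$. ∎

## Additional details for Section 5

**Proof of Lemma 3.** Edges join consecutive layers only. A path to layer $j$ that ever steps backward has at least $j+2$ arcs. Hence gates and tests can be infected only along forward paths. In particular, a gate of type $J$ can be infected only if $\mathrm{OR}_J(Y)=1$; call such a gate *active*.

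Any path from the seed to $u\in U$, other than the direct arc, passes through a gate and has at least five arcs. So $X_u=Y_u$.

For a test node $v$, let $X^*_v=1$ if some active gate has a live arc to $v$. Readout $i$ has exactly $N_i(Y)$ active gates. Together with (2), this gives (a).

The possible values of $(1-\lambda)^{N_i}$ are separated by a constant that depends only on $\lambda$ and $s$. By Hoeffding's inequality, the fraction of negative tests identifies $N_i$ except with probability $2e^{-\beta R}$. The parity of $N_i$ is $F_i(Y)$, which gives (b).

For (c), consider three kinds of failure.

1. Some active gate is not infected. Each active gate has $L$ disjoint two-arc routes from an infected node of $U$. So this has probability at most $n(1-\lambda^2)^L$.
2. $Y=\mathbf 0$. This has probability at most $(1-\lambda)^L$.
3. Some relay has no live arc from a flood gate. This has probability at most $n(1-\lambda)^L$.

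If none occurs, the infected gates are exactly the active ones, so $X_A=X^*$. All flood gates are then infected at step 3, and all relays by step 4. Counting the infected nodes layer by layer gives (1) with the stated $W$.

Finally, $W\le n_0$ always holds, and $\Xi$ is independent of $(Y,X^*)$. Since $n_0\ge L$, we have $n\le n_0^{O(1)}$. Lemma 1 gives $I(X^*;Z)=I(X^*;\Phi)+o(1)$. By (F1), replacing $X^*$ with $X_A$ changes the left side by $o(1)$, which proves (d). ∎

**Proof of Lemma 4.** All sums in this proof are over $\mathbb F_2$. The hub lies in a group of size $g$, and every other group is an ordered pair. For a pair $\alpha$, let $\mathrm{val}(\alpha)$ be the state of its first node. Call $\alpha$ *split*, and put $\mathrm{sp}(\alpha)=1$, if its count is one. Otherwise put $\mathrm{sp}(\alpha)=0$.

Given $T$, the values of the split pairs are independent fair bits, and they are independent of the hub's group. The values of the other pairs are fixed.

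*Variables.* A *bundle* is a list of $\ell$ pairs. Give each variable $x_j$ a bundle, and let $x_j$ be the sum of the values in that bundle. We may assume that there is at least one variable, so $|U|\ge\ell$.

Substitute these sums into a coordinate of $P$ and expand. The result is $\psi_1+\dots+\psi_m$ with $m=\ell^{O(1)}$. Each $\psi_j$ is a product of at most four factors, and each factor is $b$ or the value of a pair. By adding zero terms we may assume $m\ge2$.

*Readouts.* For each coordinate of $P$, introduce new *mask bundles* $Q_1,\dots,Q_m$, with indices taken cyclically. For every $j$, every $\alpha\in Q_j$ and every $\alpha'\in Q_{j+1}$, add the readout
$$\mathrm{sp}(\alpha)\,\mathrm{sp}(\alpha')\,\big(\psi_j+\mathrm{val}(\alpha)+\mathrm{val}(\alpha')\big). \tag{4}$$
Also add the readout $\mathrm{sp}(\alpha)$ for every pair $\alpha$. All readouts vanish at $\mathbf 0$, and each involves groups with at most $g+12$ nodes in total.

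Let $\mathcal E$ be the set of count vectors for which every bundle contains a split pair. Then
$$\Pr[T\notin\mathcal E]\le\ell^{O(1)}\big(1-2\lambda(1-\lambda)\big)^\ell=2^{-\Omega(\ell)}.$$
Fix $T=t\in\mathcal E$. Each $x_j$ has its own fair summand, which proves (a).

For a given coordinate of $P$, let $\rho_j$ be the value of the first split pair in $Q_j$, and put
$$e_j=\psi_j+\rho_j+\rho_{j+1}.$$
The readouts $\mathrm{sp}(\alpha)$ identify these first split pairs, and $e_j$ is the corresponding readout (4). The masks cancel in the sum, so $\sum_je_j=\sum_j\psi_j$. This proves (b).

For a split pair $\alpha\in Q_j$, define the offset $o_\alpha=\mathrm{val}(\alpha)+\rho_j$. Readout (4) equals $e_j+o_\alpha+o_{\alpha'}$ if both pairs are split, and 0 otherwise. So $F$ is a function of $t$, the vectors $e$ and the offsets.

Now condition also on all states outside the mask bundles. This fixes $b$, $x$ and every $\psi_j$. The first split pair of each bundle has offset zero. The remaining offsets and the bits $\rho_j$ are independent and uniform.

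The linear map $\rho\mapsto(\rho_j+\rho_{j+1})_j$ has as its image the set of all vectors with sum zero. Hence $e$ is uniform among the vectors whose sum is the given coordinate of $P(b,x)$, and it is independent of the offsets. Different coordinates use different mask bundles. The conditional law of $F$ therefore depends only on $t$ and $P(b,x)$, which proves (c). ∎
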